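# Outer approximation of monotone variational inequalities: near-optimal half-space complexity from the curvatures of the constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outer approximation methods solve a variational inequality over $C=\{c\le0\}$ by using half-spaces obtained from linearizations of the convex function $c$. We determine, up to logarithmic factors, how the number of half-spaces needed depends on the curvatures of $c$.

Let the operator be monotone and $\mathcal J$-Lipschitz on a Hilbert space, and let some solution have norm at most $R$ and a Lagrange multiplier at most $K$. On the ball of radius $10R$, let $c$ be Lipschitz and let $L_r\in[0,\infty]$ bound its $r$th largest curvature. The $r-1$ exceptional directions may carry kinks and may vary arbitrarily with the point. Given these constants, our method reaches weak gap $\varepsilon$ and constraint violation $\varepsilon/K$ with $\tilde O(N_*)$ half-spaces and $\tilde O(N_*+\mathcal JR^2/\varepsilon)$ operator evaluations, where
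$$N_*=\inf_{r\ge1}\ r\Big(1+\sqrt{KL_rR^2/\varepsilon}\Big).$$
In infinite dimension, for every sequence $(L_r)$, even randomized methods need order $N_*/\sqrt{\log N_*}$ half-spaces, provided that $c$ may have a Lipschitz constant as large as $4\varepsilon\sqrt{N_*}/(KR)$. For an intersection of $k$ sublevel sets of convex functions with $L$-Lipschitz gradients, the method needs only $\tilde O(k+\sqrt{kKLR^2/\varepsilon})$ half-spaces. All bounds count oracle calls, not auxiliary arithmetic.

**Mathematics Subject Classification:** 47J20; 65K15; 90C25; 90C60

**Keywords:** Variational inequalities; Outer approximation; Sublevel sets; Curvature; Oracle complexity; Lower bounds

## 1 Introduction

Let $H$ be a real Hilbert space, let $F:H\to H$ be monotone and $\mathcal J$-Lipschitz, and let $c:H\to\mathbb R$ be continuous and convex. We study the variational inequality (VI) of finding
$$x^*\in C:=\{x\in H:c(x)\le0\}\quad\text{such that}\quad\langle F(x^*),u-x^*\rangle\ge0,\quad\forall u\in C.\tag{1}$$

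Projecting onto $C$ can be as hard as solving (1). Fukushima [7] therefore replaced $C$ by the half-spaces
$$\{u\in H:c(x)+\langle\zeta,u-x\rangle\le0\},\qquad\zeta\in\partial c(x).\tag{2}$$
Censor, Gibali and Reich [5] proposed the same replacement in the extragradient method. He et al. [10] and Uzor et al. [21] treated the case
$$c=\max\{c_1,\dots,c_k\},\qquad c_i\text{ convex with }L\text{-Lipschitz gradient},\tag{3}$$
by linearizing all $k$ functions in each iteration. Uzor et al. proved strong convergence under a condition that bounds the Lagrange multiplier by a constant $K$.

These methods trade one hard projection for many half-spaces, and we ask how many are necessary. A *half-space call* at $x$ returns $c(x)$ and one $\zeta\in\partial c(x)$, that is, the data of (2).

For (3), the method of Zhang, He and Muehlebach [24] uses $O(\varepsilon^{-2})$ linearizations, and that of Boob, Deng and Khalafi [3] uses $O(\varepsilon^{-1})$. Wu, Luo and Ouyang [23], following the work of Zhang and Lan [25] on minimization, reduced this to $O(\varepsilon^{-1/2})$ Jacobians, each consisting of $k$ gradients. For piecewise smooth minimization, Lin and Zhang [14] use one gradient per call, with bounds that depend on the number of pieces.

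The classical theory of minimization has three separate regimes [18, 19]: order $\varepsilon^{-2}$ calls for Lipschitz functions, $\varepsilon^{-1/2}$ for smooth functions, and $n\log(1/\varepsilon)$ in dimension $n$. For quadratics, conjugate gradients pay only one extra step for each large eigenvalue [1]. Gains from the spectrum have also been obtained for functions that split along fixed orthogonal subspaces [12] and for functions with a Lipschitz Hessian [15].

*Remark 1.1* These results do not cover a general constraint that is badly curved in only a few directions at each point, when those directions move freely. An example is (3) with $k$ arbitrarily large but only a few functions maximal at any one point.

We settle this case. Say that $c$ is $(r,L)$-curved if at each point its second derivative is at most $L$ outside $r-1$ directions (Definition 2.1). Suppose that a solution of norm at most $R$ has a multiplier at most $K$, and that $c$ is $G$-Lipschitz on the ball of radius $10R$. Suppose also that these constants, $\mathcal J$ and the curvature bounds are known. We write $\tilde O$ for bounds up to logarithmic factors, and we measure accuracy as in Definition 2.4.

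1. If $c$ is $(r,L)$-curved on that ball, then $\tilde O\big(r(1+\sqrt{KLR^2/\varepsilon})\big)$ half-spaces suffice (Theorem 4.4). The constants $G$ and $\mathcal J$ enter only through logarithms. The dimension and the number of smooth pieces do not enter.
2. Given bounds $L_r$ for all $r$, choosing the best $r$ is optimal up to logarithms, even among randomized methods (Theorem 5.3). This holds for every sequence $(L_r)$, in infinite dimension, when $G$ may be as large as $4\varepsilon\sqrt{N_*}/(KR)$.
3. For (3), and for a larger composite class, $\tilde O(k+\sqrt{kKLR^2/\varepsilon})$ half-spaces suffice (Theorem 4.4). Under the analogous conditions on $H$ and $G$, this is optimal up to logarithms among deterministic methods (Proposition 5.4).

To our knowledge, the first two results are new even for $F=0$.

Section 2 collects definitions and known facts. Section 3 describes the method and Sect. 4 analyzes it. Section 5 gives the lower bounds and examples, and Sect. 6 concludes.

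## 2 Preliminaries

We write $B(x,\rho)$ for a closed ball and $t_+=\max\{t,0\}$. The $\delta$-subdifferential of a convex function $\varphi$ is
$$\partial_\delta\varphi(y)=\{g:\varphi(u)\ge\varphi(y)+\langle g,u-y\rangle-\delta,\ \forall u\}.$$

**Definition 2.1** Let $r,k\ge1$ be integers and let $L\ge0$. A continuous convex function $c$ is:

(i) *$(r,L)$-curved* on a set $\Omega$ if for each $x\in\Omega$ there is a closed subspace $U$ of codimension at most $r-1$ such that
$$\limsup_{\tau\to0}\frac{c(x+\tau h)+c(x-\tau h)-2c(x)}{\tau^2}\le L\|h\|^2,\quad\forall h\in U;$$

(ii) *$(k,L)$-majorized* if for each $x\in H$ there is a closed subspace $U$ of codimension at most $k$ such that $c(x+h)\le c(x)+\frac L2\|h\|^2$ for all $h\in U$.

In (i), the value $L=\infty$ imposes no condition.

*Remark 2.2*

(i) By the Courant–Fischer theorem, a convex $C^2$ function on $\mathbb R^n$, $n\ge r$, is $(r,L)$-curved exactly when the $r$th largest eigenvalue of its Hessian is everywhere at most $L$.

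(ii) The function (3) is $(r,L)$-curved wherever at most $r$ of the $c_i$ attain the maximum. Take for $U$ the subspace on which their derivatives agree.

(iii) The function (3) is $(k,L)$-majorized, with $U=\{\nabla c_1(x),\dots,\nabla c_k(x)\}^\perp$.

(iv) Let $c=\theta\circ A$ be convex, where $\theta:\mathbb R^k\to\mathbb R$ is $L_\theta$-Lipschitz and $A:H\to\mathbb R^k$ has an $L_A$-Lipschitz derivative. Then $c$ is $(k,L_\theta L_A)$-majorized, with $U=\ker A'(x)$.

**Lemma 2.3**

(i) *If $c$ is $(r,L)$-curved on $\Omega$, then $c_+$ is $(r+1,L)$-curved on $\Omega$. If $c$ is $(k,L)$-majorized, then so is $c_+$.*

(ii) *Let $g(z)=\min_y\{g_1(y)+g_2(z-y)\}$, where $g_1,g_2$ are finite convex functions on $\mathbb R^N$ and the minimum is attained. If $g_1$ is $(r,L)$-curved on $\mathbb R^N$, then so is $g$.*

*Proof* (i) For the first claim, only points with $c(x)=0$ need attention. Choose $\zeta\in\partial c(x)$. For $h\in U\cap\zeta^\perp$ we have $c(x+\tau h)\ge0$, so $c_+=c$ on this line. The second claim is immediate.

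(ii) If $y$ attains the minimum at $z$, then $g(z\pm\tau h)-g(z)\le g_1(y\pm\tau h)-g_1(y)$. Add the two inequalities. □

**Definition 2.4** Given $K,R>0$, a point $x\in B(0,3R)$ is an *$\varepsilon$-solution* of (1) if
$$Kc(x)\le\varepsilon\quad\text{and}\quad\langle F(u),x-u\rangle\le\varepsilon,\quad\forall u\in C\cap B(0,4R).$$
By Minty's lemma, a $0$-solution solves (1).

**Lemma 2.5** [17] *Let $E$ be nonempty, closed and convex, let $\mathcal B$ be $M$-Lipschitz, and let $q_0\in E$. The extragradient iterates*
$$p_i=P_E\big(q_{i-1}-\mathcal B(q_{i-1})/M\big),\qquad q_i=P_E\big(q_{i-1}-\mathcal B(p_i)/M\big)$$
*satisfy $\sum_{i=1}^\ell\langle\mathcal B(p_i),p_i-u\rangle\le\frac M2\|u-q_0\|^2$ for all $u\in E$.*

**Lemma 2.6** [16, Sect. 5] *Marginals of log-concave densities are log-concave. A real log-concave random variable $\xi$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbb P(\xi\ge0)\ge1/e$ and $\mathbb P(|\xi|>t)\le e^{1-t}$.*

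The tail bound gives $\mathbb E|\xi|^j\le e\,j!$. Consequently,
$$\mathbb P\big(\xi\ge\tfrac1{10}\big)>\tfrac14,\qquad\ln\mathbb E e^{s\xi}\le6s^2\quad\text{for }|s|\le\tfrac12.\tag{4}$$

**Lemma 2.7** [4] *If a probability density on a Euclidean space is $e^{-\|z\|^2/(2\sigma^2)}$ times a log-concave function, then its covariance is at most $\sigma^2I$.*

## 3 Proposed method

**Assumption A**

(A1) $F$ is $\mathcal J$-Lipschitz and $\langle F(x)-F(u),x-u\rangle\ge\mu\|x-u\|^2$ on $H$, where $\mu\ge0$. The case $\mu=0$ is allowed.

(A2) $c$ is continuous and convex on $H$, and $G$-Lipschitz on $B(0,10R)$.

(A3) There are $x^*\in C\cap B(0,R)$ and $\lambda\in[0,K]$ with $-F(x^*)\in\lambda\partial c(x^*)$ and $\lambda c(x^*)=0$.

(A4) Either **(a)** $c$ is $(r,L)$-curved on $B(0,10R)$ with $L<\infty$, or **(b)** $c$ is $(k,L)$-majorized.

For (3), the assumptions of [21] imply (A3) with the same $K$, whenever $R$ bounds the norm of a solution.

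Replace $c(x)$ by $Kc(Rx)/\varepsilon$ and $F(x)$ by $RF(Rx)/\varepsilon$. This normalizes $R=K=\varepsilon=1$ and replaces the constants as follows:
$$(G,L,\mathcal J,\mu)\ \longmapsto\ \varepsilon^{-1}(KGR,\ KLR^2,\ \mathcal JR^2,\ \mu R^2).\tag{5}$$
The algorithm and all proofs use these units. We put $f=2c_+$ and $\delta=1/8$.

**Assumption B** The parameters are chosen as follows.

(B1) $T=1+\lceil9\sqrt L\rceil$ in case (a), and $T=1+\lceil9\sqrt{L/k}\rceil$ in case (b).

(B2) $\eta=1/(400(G+\mathcal J+T))$ and $\Gamma=1+20G/\eta$.

(B3) $d=\lceil r\ln(8\Gamma)\rceil$ and $w=23\sqrt d$ in case (a). In case (b), $d=k$ and $w=\sqrt k$.

(B4) $n=\lceil\kappa(d+w^2)\ln(2\Gamma(d+w^2))\rceil$ and $\sigma^2=7200/n$, where $\kappa$ is a sufficiently large absolute constant. In particular, $\sigma\le1$.

The inner procedure approximates the solution of $0\in S(y)+\partial\varphi(y)$, where $S$ is strongly monotone and $M$-Lipschitz, and $\varphi$ is continuous and convex with $\varphi(0)=0$. It works in $H\times\mathbb R$, with
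$$D=\{(y,s):\varphi(y)\le\Gamma s\},\qquad\mathcal B(y,s)=(S(y),\Gamma).$$

It maintains a distribution $\pi$, obtained from $\mathcal N(0,\sigma^2I)$ by finitely many restrictions to half-spaces and multiplications by exponentials of linear functionals. In infinite dimension, $\pi$ is understood as a distribution on any finite-dimensional subspace $V$ containing the vectors that define these functionals. Its covariance is extended by $\sigma^2I$ on $V^\perp$. The mean and the extended covariance do not depend on the choice of $V$.

**Procedure 3.1** $\mathrm{Halve}(S,\varphi,M)$

*Step 0.* Set $\pi=\mathcal N(0,\sigma^2I)$ and $\ell=\lceil M\sigma^2\rceil$. Perform $n$ rounds of Steps 1–3.

*Step 1.* Let $m$ and $\Sigma$ be the mean and covariance of $\pi$. Set
$$E=\{m+\tfrac1{10}\Sigma^{1/2}h:\|h\|\le1\}.$$

*Step 2.* Take $\ell$ extragradient steps for $\mathcal B$ on $E$ from $q_0=m$. Set
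$$p=(y,s)=\frac1\ell\sum_{i=1}^\ell p_i,\qquad b=\frac1\ell\sum_{i=1}^\ell\mathcal B(p_i).$$

*Step 3.* Obtain $\varphi(y)$ and $g\in\partial\varphi(y)$.

- If $p\notin D$, *cut*: condition $\pi$ on $\{(y',s'):\varphi(y)+\langle g,y'-y\rangle\le\Gamma s'\}$.
- If $p\in D$, *tilt*: put $\alpha=1/(120\|\Sigma^{1/2}b\|)$, multiply the density of $\pi$ by $e^{-\alpha\langle b,\,\cdot\,-m\rangle}$, and normalize. Record $(\alpha,y)$.

*Step 4.* After the last round, return $\sum\alpha y/\sum\alpha$, with sums over the recorded pairs. Return $0$ if there are none.

Every cut contains $D$, which has nonempty interior, so $\pi$ stays nondegenerate. The last coordinate of $b$ is $\Gamma>0$, so $\alpha$ is well defined.

**Algorithm 3.2**

*Step 0.* Set $x_0=v_0=0$ and $A_0=0$. Perform Steps 1–3 for $t=1,\dots,T$, and return $x_T$.

*Step 1.* Set $a_t=20t/(T(T+1))$ and $A_t=A_{t-1}+a_t$. Define
$$S_t(v)=a_tF(v)+v-v_{t-1},\qquad\varphi_t(v)=A_t\,f\Big(\frac{A_{t-1}x_{t-1}+a_tv}{A_t}\Big).$$

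*Step 2.* Set $z=v_{t-1}$ and $\rho=6$. While $\rho>\eta$, define
$$S(y)=\frac{S_t(z+\rho y)}\rho,\qquad\varphi(y)=\frac{\varphi_t(z+\rho y)-\varphi_t(z)}{\rho^2},\tag{6}$$
replace $z$ by $z+\rho\,\mathrm{Halve}(S,\varphi,1+a_t\mathcal J)$, and then replace $\rho$ by $\rho/2$.

*Step 3.* Set $v_t=z$ and $x_t=(A_{t-1}x_{t-1}+a_tv_t)/A_t$.

*Remark 3.3*

(i) Each round of Procedure 3.1 uses one half-space call. The method never identifies the exceptional directions or the active constraints.

(ii) Computing $m$ and $\Sigma$ requires integration in dimension at most $n$, and no oracle calls. We assume that this and the projections onto $E$ are done exactly.

(iii) The outer loop is the contracting proximal scheme of Doikov and Nesterov [6]. The idea of counting operator and gradient evaluations separately comes from sliding methods [13, 23]. The cuts are those of the center-of-gravity method [2, 18]. The tilts and their analysis by relative entropy come from exponential weights [11].

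(iv) The operator acts through tilts because a tilt sees only the mean of a comparison distribution. That distribution must then fit inside the half-spaces produced by $c$, but not inside any produced by $F$. This keeps $\mathcal J$ out of the half-space count, apart from logarithms.

## 4 Convergence analysis

We first turn the pointwise curvature bound into a statement about all approximate subgradients at a point. If $\varphi$ is $\Gamma$-Lipschitz on $B(y,1)$ and $\Gamma\ge1$, then testing on the unit sphere gives
$$\partial_\delta\varphi(y)\subset B(0,2\Gamma).\tag{7}$$
The next proof combines a volume estimate of Aleksandrov type with the greedy selection familiar from the theory of widths [20].

**Lemma 4.1** *Let $\varphi$ be continuous and convex, and let it be $\Gamma$-Lipschitz and $(r+1,1)$-curved on $B(y,1)$, where $\Gamma\ge1$. If $d\ge r\ln(8\Gamma)$ is an integer, then $\partial_\delta\varphi(y)$ lies within distance $23\sqrt d$ of a subspace of dimension at most $d$.*

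*Proof* Fix $g_0\in\partial\varphi(y)$. The set $Q=\partial_\delta\varphi(y)-g_0$ is convex, contains $0$, and lies in $B(0,4\Gamma)$. For as long as possible, choose $h_1,h_2,\ldots\in Q$, each at distance greater than $23\sqrt d$ from the span of its predecessors. If fewer than $d$ vectors are chosen, they span the required subspace together with $g_0$.

Suppose that $d$ vectors can be chosen. Let $X$ be their span and let $Q_0=\operatorname{conv}\{0,h_1,\dots,h_d\}\subset Q$. Then
$$\operatorname{vol}_d(Q_0)>\frac{(23\sqrt d)^d}{d!}\ge\Big(\frac{23}{\sqrt d}\Big)^d.\tag{8}$$

On $X$, define
$$\psi(x)=\varphi(y+x)-\varphi(y)-\langle g_0,x\rangle+\tfrac12\|x\|^2.$$
The gradient $P=\nabla\psi^*$ of its conjugate is monotone and $1$-Lipschitz, and $P(h)$ minimizes $\psi-\langle h,\cdot\rangle$. For $h\in Q_0$, this last function vanishes at $0$ and is at least $\frac12\|x\|^2-\delta$. Hence $\|P(h)\|\le\frac12$ on $Q_0$.

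For almost every $h\in Q_0$, the derivative $P'(h)$ exists and is symmetric and positive semidefinite. Fix such an $h$ and put $x=P(h)$. For $v\in X$, the Fenchel–Young inequality gives
$$\psi(x\pm\tau v)\ge\langle h\pm2\tau v,x\pm\tau v\rangle-\psi^*(h\pm2\tau v).$$
Adding and expanding $\psi^*$ to second order, we get
$$\psi(x+\tau v)+\psi(x-\tau v)-2\psi(x)\ge4\tau^2\big(\|v\|^2-\langle P'(h)v,v\rangle\big)+o(\tau^2).$$
On a subspace of $X$ of codimension at most $r$, the left side is at most $2\tau^2\|v\|^2+o(\tau^2)$. On that subspace, $\langle P'(h)v,v\rangle\ge\frac12\|v\|^2$. Thus at least $d-r$ eigenvalues of $P'(h)$ are at least $\frac12$.

The map $h\mapsto P(h)+h/(8\Gamma)$ is Lipschitz and injective, and it sends $Q_0$ into the unit ball of $X$. Almost everywhere on $Q_0$, its Jacobian determinant is at least $2^{-d}(8\Gamma)^{-r}\ge(2e)^{-d}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so the area formula yields
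$$\operatorname{vol}_d(Q_0)\le\Big(\frac{2e\sqrt{2\pi e}}{\sqrt d}\Big)^d.$$
Since $2e\sqrt{2\pi e}<23$, this contradicts (8). □

The next two lemmas concern one run of Procedure 3.1 under the following hypothesis.

**(H)** $S$ is $1$-strongly monotone and $M$-Lipschitz. The function $\varphi$ is continuous and convex, with $\varphi(0)=0$. The solution $y^*$ of $0\in S(y)+\partial\varphi(y)$ has $\|y^*\|\le1$, and $\varphi$ is $\Gamma$-Lipschitz on $B(y^*,1)$. The set $\partial_\delta\varphi(y^*)$ lies within distance $w$ of a subspace $Y$ of dimension at most $d$.

Put $z^*=(y^*,\varphi(y^*)/\Gamma)$ and $z^\circ=z^*+(0,\delta/\Gamma)$, so that $\|z^\circ\|^2\le3$. Put $g_0=-S(y^*)\in\partial\varphi(y^*)$.

Fix the completed run. We regard all its distributions as living on one finite-dimensional space $V=V_0\times\mathbb R$. Here $V_0$ contains $y^*$, $g_0$, $Y$, the subgradients used in cuts, and the first components of the vectors $b$. We write $\mathrm{KL}$ for relative entropy.

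**Lemma 4.2** *Under* (H) *and* (B4)*, there is a probability measure $\nu$ on $V$ that has mean $z^\circ$, is supported in every cut made during the run, and satisfies*
$$\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,\sigma^2I)\big)<n/2400.$$

*Proof* Let the cuts be made at $y_j$ with subgradients $g_j$. Define
$$e_j=\varphi(y^*)-\varphi(y_j)-\langle g_j,y^*-y_j\rangle\ge0,\qquad\theta_j=\frac\delta{e_j+\delta}.$$
Put $\tilde g_j=\theta_jg_j+(1-\theta_j)g_0$ and $\tilde g_0=g_0$. Since $g_j\in\partial_{e_j}\varphi(y^*)$ and $\theta_je_j\le\delta$, every $\tilde g_j$ belongs to $\partial_\delta\varphi(y^*)$.

Consider the symmetric set
$$W=\{(\xi,\xi_0)\in V:\ \Gamma|\xi_0|\le\delta/3,\ \ |\langle\tilde g_j,\xi\rangle|\le\delta/3\text{ for all }j\ge0\}.$$
On $W$ we have $|\langle g_j,\xi\rangle|\le\frac23(e_j+\delta)$, and hence $\langle g_j,\xi\rangle-\Gamma\xi_0\le e_j+\delta$. This says exactly that $z^\circ+(\xi,\xi_0)$ lies in the $j$th cut.

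Let $(\xi,\xi_0)\sim\mathcal N(0,\sigma^2I)$, and let $\nu$ be the law of $z^\circ+(\xi,\xi_0)$ conditioned on $(\xi,\xi_0)\in W$. By symmetry, $\nu$ has mean $z^\circ$ and
$$\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,\sigma^2I)\big)=\frac{\|z^\circ\|^2}{2\sigma^2}+\ln\frac1{\mathbb P(W)}\le\frac n{4800}+\ln\frac1{\mathbb P(W)}.\tag{9}$$

Put $\beta=\delta/(12\Gamma\sqrt d)$. By (7), $W$ contains the intersection of two independent events.

- The number $\xi_0$ and the coordinates of $\xi$ in an orthonormal basis of $Y$ all have modulus at most $\beta$. Since $\sigma\le1$, this has probability at least $(\beta/3)^{d+1}$.
- We have $|\langle P_{Y^\perp}\tilde g_j,\xi\rangle|\le\delta/6$ for all $j\ge0$. Each of these Gaussian variables has variance at most $\sigma^2w^2$, so the event fails with probability at most $2(n+1)\exp(-\delta^2/(72\sigma^2w^2))$.

For large $\kappa$ in (B4), the last bound is at most $\frac12$, and $\ln2+(d+1)\ln(3/\beta)<n/4800$. Substitution in (9) completes the proof. □

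**Lemma 4.3** *Under* (H) *and* (B4)*, Procedure 3.1 returns $\bar y$ with $\|\bar y-y^*\|\le\frac12$. It makes $n$ calls to $\varphi$ and $O(n+M)$ evaluations of $S$.*

*Proof* There are $2n\lceil M\sigma^2\rceil=O(n+M)$ evaluations of $S$. To prove the error bound, we follow $\mathrm{KL}(\nu\|\pi)$, with $\nu$ from Lemma 4.2.

*Cuts.* The point $p\in E$ violates the cut. The linear functional defining the cut exceeds its $\pi$-mean at $p$ by at most one tenth of its standard deviation. By (4), the cut removes more than a quarter of the mass of $\pi$. Since $\nu$ is supported in the remaining half-space, $\mathrm{KL}(\nu\|\pi)$ decreases by at least $\ln\frac43$.

*Tilts.* By Lemma 2.7, $E\subset B(m,\sigma/10)$. Apply Lemma 2.5 with $u=m-\Sigma b/(10\|\Sigma^{1/2}b\|)\in E$. Since $\ell\ge M\sigma^2$,
$$\frac1\ell\sum_i\langle\mathcal B(p_i),p_i\rangle\le\delta+\langle b,m\rangle-\tfrac1{10}\|\Sigma^{1/2}b\|.\tag{10}$$
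Because $p=(y,s)\in D$,
$$\langle\mathcal B(z^*),p-z^*\rangle\ge\varphi(y)-\varphi(y^*)-\langle g_0,y-y^*\rangle\ge0.$$
Strong monotonicity of $S$ and Jensen's inequality therefore give
$$\frac1\ell\sum_i\langle\mathcal B(p_i),p_i-z^*\rangle\ge\|y-y^*\|^2.\tag{11}$$
Combining (10), (11) and $\langle b,z^\circ-z^*\rangle=\delta$, we obtain
$$\langle b,z^\circ-m\rangle\le\tfrac14-\|y-y^*\|^2-\tfrac1{10}\|\Sigma^{1/2}b\|.$$
By (4), the change in $\mathrm{KL}(\nu\|\pi)$ is
$$\alpha\langle b,z^\circ-m\rangle+\ln\mathbb E_\pi e^{-\alpha\langle b,\,\cdot\,-m\rangle}\le\alpha\big(\tfrac14-\|y-y^*\|^2\big)-\frac1{1200}+\frac1{2400}.$$

Sum over all $n$ rounds. The initial relative entropy is less than $n/2400$ and the final one is nonnegative, so
$$\sum_{\text{tilts}}\alpha\big(\|y-y^*\|^2-\tfrac14\big)<0.$$
Thus at least one tilt occurred, and Jensen's inequality gives the claim. □

We can now prove the upper bounds, which we state in the original units.

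**Theorem 4.4** *Let Assumptions A and B hold, and let $\varepsilon>0$. Put*
$$N=r\Big(1+\sqrt{KLR^2/\varepsilon}\Big)\ \text{ in case (a)},\qquad N=k+\sqrt{kKLR^2/\varepsilon}\ \text{ in case (b)},$$
*and $\Lambda=\ln(2+N+KGR/\varepsilon+\mathcal JR^2/\varepsilon)$. Then Algorithm 3.2 returns an $\varepsilon$-solution $x$, which also satisfies $\mu\|x-x^*\|^2\le\varepsilon$.*

*The number $N_c$ of half-space calls is $O(N\Lambda^3)$ in case* (a) *and $O(N\Lambda^2)$ in case* (b)*. The number of evaluations of $F$ is $O(N_c+\Lambda\mathcal JR^2/\varepsilon)$. All implied constants are absolute.*

*Proof* We use the units (5). The weights satisfy
$$A_T=10,\qquad a_t\le10,\qquad a_t^2/A_t\le40/T^2.$$
By (A3),
$$\langle F(x^*),x-x^*\rangle\ge-c_+(x),\quad\forall x\in H.\tag{12}$$
In particular, $-F(x^*)\in\partial f(x^*)$ and $\|F(x^*)\|\le2G$.

For $u\in B(0,4)$, define the convex function $\Psi_u(x)=\langle F(u),x-u\rangle+\mu\|x-u\|^2$ and the energy
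$$\mathcal E_t(u)=A_t\big(\Psi_u(x_t)+f(x_t)-f(u)\big)+\tfrac12\|v_t-u\|^2.$$
We prove by induction that $x_t,v_t\in B(0,3)$ and
$$\mathcal E_t(u)\le\tfrac12\|u\|^2+\eta\big(A_t(4G+19\mathcal J)+7t\big).\tag{13}$$
The last term is at most $\frac12$ by (B2). The claim holds for $t=0$. Assume it for $t-1$.

*The exact step.* Let $v^*$ be the unique solution of $0\in S_t(v)+\partial\varphi_t(v)$. The subgradient inequality and (A1) give
$$\varphi_t(u)\ge\varphi_t(v^*)+a_t\Psi_u(v^*)+\tfrac12\|v^*-u\|^2-\tfrac12\|v_{t-1}-u\|^2.$$
By convexity, $\varphi_t(u)\le A_{t-1}f(x_{t-1})+a_tf(u)$. Let $\mathcal E_t^*$ be the energy that would result from taking $v_t=v^*$. These two inequalities and the convexity of $\Psi_u$ show that
$$\mathcal E_t^*(u)\le\mathcal E_{t-1}(u).\tag{14}$$
For $u=x^*$, the first term of $\mathcal E_t^*$ is nonnegative. Hence $\frac12\|v^*-x^*\|^2\le1$. It follows that $\|v^*\|\le1+\sqrt2$ and $\|v^*-v_{t-1}\|\le6$.

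*The inner loop.* Suppose that $\|z-v^*\|\le\rho$ and $\eta<\rho\le6$. We check (H) for (6), where $y^*=(v^*-z)/\rho$.

The conditions on $S$ are immediate. For $y\in B(y^*,1)$, the corresponding argument of $f$ lies in $B(0,10)$. So $\varphi$ has Lipschitz constant at most $2a_tG/\rho\le\Gamma$ on $B(y^*,1)$. Passing from $f$ to $\varphi$ multiplies both curvature constants of Definition 2.1 by $a_t^2/A_t$.

In case (a), $80L/T^2\le1$. By Lemma 2.3, $\varphi$ is $(r+1,1)$-curved on $B(y^*,1)$, and Lemma 4.1 supplies $Y$.

In case (b), $80L/T^2\le k$, so $\varphi$ is $(k,k)$-majorized. Let $U$ be the corresponding subspace at $y^*$ and take $Y=U^\perp$. For $g\in\partial_\delta\varphi(y^*)$ and $h=P_Ug/k$,
$$\frac{\|P_Ug\|^2}k-\delta\le\varphi(y^*+h)-\varphi(y^*)\le\frac{\|P_Ug\|^2}{2k}.$$
Therefore $\operatorname{dist}(g,Y)\le\sqrt k$.

Thus (H) holds in both cases. By Lemma 4.3, each pass of the inner loop preserves $\|z-v^*\|\le\rho$. Consequently, $\|v_t-v^*\|\le\eta$ and $x_t,v_t\in B(0,3)$.

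*The error of the step.* On $B(0,3)$, the functions $\Psi_u$, $f$ and $\frac12\|\cdot-u\|^2$ have Lipschitz constants at most $2G+19\mathcal J$, $2G$ and $7$. Here we used $\|F(u)\|\le2G+5\mathcal J$ and $\mu\le\mathcal J$. Replacing $v^*$ by $v_t$ moves $x_t$ by at most $a_t\eta/A_t$. Hence
$$\mathcal E_t(u)\le\mathcal E_t^*(u)+\eta\big(a_t(4G+19\mathcal J)+7\big).$$
Together with (14), this proves (13).

*Accuracy.* At $t=T$, (13) gives
$$\Psi_u(x_T)+f(x_T)-f(u)\le1,\quad\forall u\in B(0,4).\tag{15}$$
For $u\in C$, this implies $\langle F(u),x_T-u\rangle\le1$. For $u=x^*$, it implies $\mu\|x_T-x^*\|^2+c_+(x_T)\le1$, by (12).

*Cost.* Each outer step runs Procedure 3.1 $O(\Lambda)$ times. A run needs $n+1$ half-space calls, including the one for $\varphi_t(z)$. Since $\ln\Gamma=O(\Lambda)$, we have $n=O(r\Lambda^2)$ in case (a) and $n=O(k\Lambda)$ in case (b). Multiplying by $T\Lambda$ gives the bounds on $N_c$. Finally, $\sum_t(1+a_t\mathcal J)=T+10\mathcal J$, so Lemma 4.3 gives the number of operator evaluations. □

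**Corollary 4.5** *Let Assumption A hold with a known $\mu>0$, and let $0<\tau<1$. A point within distance $\tau R$ of $x^*$ can be found with*
$$\tilde O\Big(r\big(1+\sqrt{KL/\mu}\big)\Big)\ \text{ in case (a)},\qquad\tilde O\Big(k+\sqrt{kKL/\mu}\Big)\ \text{ in case (b)}$$
*half-space calls. The hidden factor is polylogarithmic in $1/\tau$, $r$ or $k$, $KL/\mu$, $\mathcal J/\mu$ and $KG/(\mu R)$.*

*Proof* Theorem 4.4 with $\varepsilon=\mu R^2/4$ returns a point within $R/2$ of $x^*$. Move the origin there, halve $R$, and repeat, for $\lceil\log_2(1/\tau)\rceil$ runs in all. The balls required in (A2) and (A4) remain inside the original ball. □

*Remark 4.6* With $F(x)=x-z$, Corollary 4.5 bounds the cost of computing the projection $P_C(z)$.

The proof of (15) uses only convexity, the Lipschitz and curvature bounds on $f$, and $0\in F(x^*)+\partial f(x^*)$. Taking $F=0$, it gives the same bounds, with $K=1$, for minimizing a function that satisfies (A2) and (A4) and has a minimizer in $B(0,R)$.

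## 5 Lower bounds and examples

We follow the approach of Guzmán and Nemirovski [9], who smooth a maximum of shifted coordinates by infimal convolution. Taking a maximum over prefixes, to hide later coordinates exactly, is related to a construction of Garg et al. [8]. The additional task here is to make the $r$th curvature decay like $r^{-2}$ for all $r$ at once.

Fix an integer $N\ge1$ and a number $\Delta>0$. For an integer $q\ge1$ and $(z,s)\in\mathbb R^N\times\mathbb R$, put
$$u_i=\Big(1+\frac{z_i-s}{q\Delta}\Big)_+,\qquad P_j(z,s)=u_j^3+\frac1q\sum_{i<j}u_i^2,$$
and define
$$f_q(z)=\min\{s:P_j(z,s)\le1\text{ for }j=1,\dots,N\}.$$
For $1\le t\le N$, let $f_q^t$ be defined in the same way with $u_i$ replaced by $0$ for $i>t$. It depends only on $z_1,\dots,z_t$, and $f_q^t\le f_q$.

Each $P_j$ is jointly convex, so these functions are convex. They are nondecreasing in every coordinate and commute with adding the same constant to all coordinates. Hence they are $1$-Lipschitz. Since $P_j\le1$ forces $u_j\le1$,
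$$\max_jz_j\le f_q(z)\le\max_jz_j+q\Delta.\tag{16}$$
Call $z$ *$(t,\gamma)$-steep* if $z_{j+1}\le z_j-\gamma$ whenever $t\le j<N$.

**Lemma 5.1** *The function $f_q$ is $(8q,1/(q^2\Delta))$-curved on $\mathbb R^N$. If $z$ is $(t,2\Delta)$-steep, then $f_q(z)=f_q^t(z)$.*

*Proof* *Curvature.* Fix $z$, let $s=f_q(z)$, and call $j$ active if $P_j(z,s)=1$. If $j<j'$ are active and $u_j>0$, then $u_{j'}^3\le u_j^3-u_j^2/q$. By concavity of the cube root, $u_{j'}\le u_j-1/(3q)$. Since all $u_i\le1$, at most $3q$ active indices have $u_j>0$.

If $j$ is active and $u_j=0$, then $\frac1q\sum_{i<j}u_i^2=1$. This forces $u_i=0$ for all $i\ge j$. So all such indices give the same linear form $\sum_{i<j}u_ih_i$.

It follows that the conditions
$$h_j=0\ \text{ for active }j\text{ with }u_j>0,\qquad\sum_{i<j}u_ih_i=0\ \text{ for all active }j$$
define a subspace $U$ of codimension at most $6q+1\le8q-1$.

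Take a unit vector $h\in U$ and a number $L'>1/(q^2\Delta)$. We use the inequality $(a+\beta)_+^2\le a_+^2+2a_+\beta+\beta^2$, and we note that the cubic term is $O(|\tau|^3)$ when $u_j=0$. For every active $j$, this gives
$$P_j\big(z+\tau h,\ s+\tfrac12L'\tau^2\big)\le1+\frac{\tau^2}{q^3\Delta^2}-\frac{L'\tau^2}{2q\Delta}\Big(3u_j^2+\frac2q\sum_{i<j}u_i\Big)+o(\tau^2).$$
The expression in parentheses is at least $2P_j(z,s)=2$. So the right side is at most $1$ for small $|\tau|$. Inactive indices remain inactive. Hence $f_q(z+\tau h)\le f_q(z)+\frac12L'\tau^2$ for small $\tau$ of either sign. Letting $L'\downarrow1/(q^2\Delta)$ proves the first claim.

*Steep points.* Now let $z$ be $(t,2\Delta)$-steep and put $s=f_q^t(z)$. We must show that $P_j(z,s)\le1$ for $j>t$. For $j\ge t$,
$$u_{j+1}\le(u_j-2/q)_+,\qquad P_{j+1}-P_j=u_{j+1}^3+u_j^2/q-u_j^3.$$
If $u_t<2/q$, all later $u_j$ vanish and the claim follows from the definition of $f_q^t$.

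Suppose that $u_t\ge2/q$. An increment with $u_j\ge2/q$ is at most $-u_j^2/q\le-4/q^3$. The first increment with $u_j<2/q$, if there is one, is at most $4/q^3$, and all later increments vanish. Thus $P_j\le P_t\le1$ for all $j>t$. □

**Lemma 5.2** *Let $m=1+\lfloor\log_2N\rfloor$. There are differentiable convex $1$-Lipschitz functions $\hat g,\hat g^1,\dots,\hat g^N$ on $\mathbb R^N$ such that:*

(i) *$\max_jz_j-\Delta/2\le\hat g(z)\le\max_jz_j+2N\Delta$;*

(ii) *$\hat g$ is $(r,256/(r^2\Delta))$-curved for $1\le r\le N$;*

(iii) *$\hat g^t$ depends only on $z_1,\dots,z_t$, and it agrees with $\hat g$ near every $(t,(2m+3)\Delta)$-steep point.*

*Proof* Let $q$ range over the $m$ powers of two not exceeding $N$. Define
$$g(z)=\inf\Big\{\sum_qf_q(z^q):\sum_qz^q=z\Big\},\qquad\hat g(z)=\min_y\Big\{g(y)+\frac{\|z-y\|^2}{2\Delta}\Big\}.$$
Define $g^t$ and $\hat g^t$ in the same way from the $f_q^t$.

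The functions $g$ and $g^t$ are finite, convex and nondecreasing, and they commute with adding constants. So they are $1$-Lipschitz. Their Moreau envelopes $\hat g$ and $\hat g^t$ are $1$-Lipschitz and have $(1/\Delta)$-Lipschitz gradients. The minimizers defining these envelopes lie within $\Delta$ of $z$.

(i) By (16), $\max_jz_j\le g(z)\le\max_jz_j+2N\Delta$. For the upper bound, take $z^q=z/m$. Also, $g-\Delta/2\le\hat g\le g$.

(ii) The infimum defining $g$ is attained. Indeed, we may transfer constants between the $z^q$ so that all but one have maximum $0$. Along a minimizing sequence, (16) then bounds all coordinates above, and the constraint $\sum_qz^q=z$ bounds them below.

By Lemmas 2.3 and 5.1, $\hat g$ is $(8q,1/(q^2\Delta))$-curved for each $q$. For $8\le r\le N$, choose $q$ with $8q\le r<16q$. For $r<8$, use the Lipschitz constant $1/\Delta$ of the gradient.

(iii) Clearly $g^t\le g$, and $g^t$ depends only on the first $t$ coordinates. Let $z$ be $(t,2m\Delta)$-steep. In any decomposition of $z$, replace $z_j^q$ for $j>t$ by $z_t^q+(z_j-z_t)/m$. This preserves the sum and the values $f_q^t(z^q)$, and it makes every $z^q$ $(t,2\Delta)$-steep. Lemma 5.1 gives $g(z)=g^t(z)$.

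If $z$ is $(t,(2m+2)\Delta)$-steep, then $g=g^t$ on $B(z,\Delta)$, so $\hat g(z)=\hat g^t(z)$. This proves (iii). □

A randomized method chooses its queries and its output as measurable $H$-valued functions of a random seed and the earlier answers. There is no other restriction on it.

**Theorem 5.3** *Let $H$ be infinite-dimensional, let $K,R,\varepsilon>0$, and let $(L_r)_{r\ge1}$ be any sequence in $[0,\infty]$. Let $N\ge1$ be an integer with*
$$128N\sqrt{2\log_2N+9}\ \le\ N_*:=\inf_{r\ge1}r\Big(1+\sqrt{KL_rR^2/\varepsilon}\Big).$$
*For every randomized method that makes fewer than $N$ half-space calls, there is a differentiable convex function $c$ with the following properties.*

- *It is $(r,L_r)$-curved on $H$ for every $r$.*
- *It is $4\varepsilon\sqrt N/(KR)$-Lipschitz and is negative at some point of $B(0,R)$. In particular,* (A1)–(A3) *hold with $F=0$.*
- *On the instance $(F,c)=(0,c)$, the output $x$ satisfies $Kc(x)>\varepsilon$ with probability at least $3/4$.*

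*Proof* Normalize as in (5). Take $m$ and $\hat g$ from Lemma 5.2, with $\Delta=1/(4(2m+7)N^{3/2})$. For orthonormal vectors $b_1,\dots,b_N$, chosen below, put
$$Z_j(x)=\langle b_j,x\rangle-j(2m+5)\Delta,\qquad c(x)=4\sqrt N\,\hat g(Z(x))+2.$$
Define $c^t$ likewise from $\hat g^t$. It involves only $b_1,\dots,b_t$.

*The instance is admissible.* The function $c$ is $4\sqrt N$-Lipschitz. At the unit vector $-N^{-1/2}\sum_jb_j$, Lemma 5.2(i) gives $c\le-2+8N^{3/2}\Delta<0$.

Since $c$ depends on $N$ linear forms, it is $(r,0)$-curved for $r>N$. For $r\le N$, Lemma 5.2(ii) bounds its $r$th curvature by
$$\frac{4096(2m+7)N^2}{r^2}\le\frac{N_*^2}{4r^2}\le L_r.$$
The last inequality follows from $r(1+\sqrt{L_r})\ge N_*$ and $r\le N_*/2$.

*Choice of the vectors.* We may assume that the method queries $x_1,\dots,x_{N-1}$ and outputs $x_N$. Consider the auxiliary run in which query $t$ is answered using $c^t$. In this run, $x_1,\dots,x_t$ depend only on the seed and on $b_1,\dots,b_{t-1}$.

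Fix an infinite orthonormal sequence in $H$. It converges weakly to $0$. By dominated convergence, we can choose $b_t$ deterministically from this sequence, distinct from its predecessors, so that
$$\mathbb P\Big(\max_{i\le t}|\langle b_t,x_i\rangle|>\Delta\Big)\le\frac1{4N}.$$
With probability at least $3/4$, we then have $|\langle b_j,x_t\rangle|\le\Delta$ for all $j\ge t$.

On this event, each $Z(x_t)$ is $(t,(2m+3)\Delta)$-steep. By Lemma 5.2(iii), $c$ and $c^t$ have the same value and gradient at $x_t$. So the true run coincides with the auxiliary run. Finally,
$$\hat g(Z(x_N))\ge Z_N(x_N)-\frac\Delta2>-N(2m+7)\Delta=-\frac1{4\sqrt N},$$
and therefore $c(x_N)>1$. □

For (3), a standard direct-sum construction (compare [22]) matches case (b).

**Proposition 5.4** *Let $H$ be infinite-dimensional. Put*
$$T=\max\Big\{1,\Big\lfloor\sqrt{KLR^2/(64k\varepsilon)}\Big\rfloor\Big\},\qquad N=kT,$$
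*so that $N$ has order $k+\sqrt{kKLR^2/\varepsilon}$. Every deterministic method that makes fewer than $N$ half-space calls fails to return an $\varepsilon$-solution on some instance of the form* (3)*. The instance satisfies* (A1)–(A3) *with $F=0$ and $G=4\varepsilon\sqrt N/(KR)$, and the oracle returns the gradient of the first maximal $c_i$.*

*Proof* Normalize as in (5). Let $\Delta=1/(16T\sqrt N)$, and let $\chi$ be the Moreau envelope with parameter $\Delta$ of $\max_jz_j$ on $\mathbb R^T$. For orthonormal vectors $b_{ij}$, put
$$c_i(x)=4\sqrt N\,\chi\big((\langle b_{ij},x\rangle-3j\Delta)_{j\le T}\big)+2.$$
If $T=1$, these functions are affine. Otherwise their gradients have Lipschitz constant $64kT^2\le L$. All of them are negative at the unit vector $-N^{-1/2}\sum_{i,j}b_{ij}$.

At each query, compute the values $c_i$ as if all unchosen vectors were orthogonal to the query, and take the first maximal index $i$. Choose the next vector of block $i$, if any remains, orthogonal to all queries so far and to all chosen vectors. The later coordinates of that block are at least $3\Delta$ below this one, so they do not affect $c_i$ near the query. Hence its gradient is determined and can be returned.

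After the output $x$ is announced, choose the remaining vectors orthonormally, orthogonal to $x$, to all queries and to all chosen vectors. This makes every answer correct. Fewer than $kT$ vectors had been chosen, so $\langle b_{iT},x\rangle=0$ for some $i$. Therefore
$$c_i(x)\ge2-4\sqrt N\big(3T+\tfrac12\big)\Delta>1.\qquad\square$$

In the following examples, $K=R=1$ and $\varepsilon<1$. Optimality is meant up to logarithms, under the conditions of Theorem 5.3.

*Example 5.5* If $c$ has an $L$-Lipschitz gradient, the choice $r=1$ gives $\tilde O(1+\sqrt{L/\varepsilon})$ half-spaces. If $c$ depends on only $n$ linear forms, the choice $r=n+1$ gives $\tilde O(n)$, even when $F$ acts on an infinite-dimensional space. So Theorem 4.4 contains both the accelerated rate and the cutting-plane rate.

*Example 5.6* Suppose that only the $r$th curvature is bounded, by $L$. The optimal number of half-spaces is the product $r(1+\sqrt{L/\varepsilon})$. The additive bound $r+\sqrt{L/\varepsilon}$ of conjugate gradients therefore does not extend from quadratics to general convex functions.

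*Example 5.7* Let $L_r=r^{-\beta}$ with $\beta\ge0$. Then $N_*$ has order $\varepsilon^{-1/2}$ for $\beta\le2$ and order $\varepsilon^{-1/\beta}$ for $\beta>2$. Polynomial decay of the curvatures improves the exponent exactly when it is faster than $r^{-2}$.

*Example 5.8* In (3), suppose that at most $r$ functions are maximal at any point of $B(0,10)$. Then
$$\tilde O\Big(\min\big\{r(1+\sqrt{L/\varepsilon}),\ k+\sqrt{kL/\varepsilon}\big\}\Big)$$
half-spaces suffice. For affine constraints, the first bound is $r$ times a polylogarithmic factor, whatever the dimension and the number of constraints.

## 6 Conclusion

For monotone Lipschitz variational inequalities with a bounded multiplier, the curvature bounds of the constraint determine the worst-case number of half-spaces up to logarithmic factors. This holds in infinite dimension, when the Lipschitz constant of the constraint may be as large as in Theorem 5.3. The upper bound needs no continuity of the Hessian or of the exceptional directions. An intersection of $k$ smooth sublevel sets is easier than a general constraint with $k$ exceptional directions, by a factor $\sqrt k$ in the term that grows as $\varepsilon\to0$.

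Our method needs the problem constants as input and uses exact moments of log-concave distributions. We have not shown that the same bounds can be attained with closed-form updates or without knowing those constants.
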